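# A short proof of the maxiset theorem for large variance Gaussian priors

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we give a short proof of the theorem of Autin, Picard and Rivoirard on wavelet Bayes rules whose prior mixes a Dirac mass with a Gaussian distribution of large variance. In the white noise model, for their choice of variance and for polynomially small prior odds of a nonzero coefficient, this theorem identifies the maxiset of the posterior mean and of the posterior median as the intersection of a Besov space and a weak Besov space. Our proof rests on one observation: for any shrinkage rule, the risk at $\beta$ is at most twice the risk at zero plus $5\beta^2$. Both rules are treated together, and no deviation inequality is used. The same proof lowers the exponent required of the prior odds from $63/2$ (median) and $65/2$ (mean) to $3/2$. We also show that no smaller exponent works for all regularities.

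*Key Words and Phrases:* maxiset, Bayesian methods, shrinkage rules, weak Besov spaces.
*AMS Subject Classification:* 62G05, 62G20.

## 1 Introduction

A standard Bayesian model for a sparse signal gives each wavelet coefficient a prior with an atom at zero and a continuous part. When the continuous part is Gaussian, as in [Abramovich et al., 1998], the Bayes rules are explicit. The theory of [Johnstone and Silverman, 2004], on the other hand, requires heavier tails, which ensure that large observations are shrunk by a bounded amount.

[Autin et al., 2006] showed that a large variance can replace heavy tails. Their criterion is the maxiset, that is, the set of all functions that a procedure estimates at a given rate. Their main result (Theorem 3 of their paper) states that, for suitable large variance Gaussian priors, the posterior mean and median have the maxiset found for thresholding rules by [Kerkyacharian and Picard, 2000] and [Cohen et al., 2001].

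Their proof, the only earlier one we know, goes through a general risk bound for randomly weighted estimators. The risk is split according to the size of the observed coefficient, then the size of the true coefficient, then their ratio. The pieces are controlled by Gaussian deviation bounds, the Cauchy–Schwarz inequality and a counting inequality for weak Besov spaces. The conditions on the weights are then checked for each of the two rules. The deviation bounds need a high threshold, and this is the origin of the exponents $63/2$ and $65/2$.

Our goal is to show that this decomposition can be avoided. A symmetry argument (Proposition 1) reduces the risk at small coefficients to the risk at zero, and the latter is bounded by one Gaussian integral. For large coefficients, the second moment of the posterior distribution shows that both rules stay close to a linear rule. The resulting proof relies on no result from the literature, and it gives the optimal exponent with no additional work.

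Several ingredients are borrowed. Bounding the risk once through its value at zero and once through the squared threshold is the approach of [Donoho and Johnstone, 1994] to soft and hard thresholding; see also Lemma 1 of [Jiang and Zhang, 2013]. The symmetrization by which we obtain the first bound for all shrinkage rules is the usual proof of the Gaussian shift inequality for symmetric sets, commonly attributed to Borell (see [Kuelbs et al., 1994]). The comparison with a linear rule is a variant of the bounded shrinkage property of [Johnstone and Silverman, 2004]. Finally, the inclusion of the maxiset in the two spaces already had a short proof in [Autin et al., 2006]. We keep their idea and add the control of the radii.

Section 2 presents the model and the rules, and Section 3 the maxisets and functional spaces. The theorem is stated and proved in Section 4. The Appendix, which the proof does not use, deals with the optimality of the exponent.

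## 2 Model and Bayesian rules

Let $(\psi_{jk})_{j\ge -1,k}$ be an orthonormal wavelet basis of $L_2([0,1])$ with at most $S_\psi 2^j$ elements at level $j$, and let $f=\sum_{j,k}\beta_{jk}\psi_{jk}$. In the white noise model we observe
$$y_{jk}=\beta_{jk}+\epsilon Z_{jk},\qquad Z_{jk}\ \text{i.i.d. } \mathcal N(0,1).$$
The noise level ranges over $\mathcal E=\{n^{-1/2}:n\ge2\}$. Everything below also holds for $\mathcal E=(0,\epsilon_0]$ with $\epsilon_0<1$. We write
$$t=t_\epsilon=\epsilon\sqrt{\log(1/\epsilon)}\in(0,1/2).$$

Under the prior, the coefficients are independent with distribution
$$\frac{1}{1+w}\,\delta(0)+\frac{w}{1+w}\,\mathcal N(0,\tau^2),\qquad\text{where } w=w(\epsilon)>0 \text{ and } 1+\epsilon^{-2}\tau^2=t^{-1}. \tag{1}$$
Put $b=\tau^2/(\epsilon^2+\tau^2)=1-t$. By the Bayes formula, the posterior distribution of a coefficient, given its observation $y$, is
$$\Pi_y=(1-p)\,\delta(0)+p\,\mathcal N(by,b\epsilon^2),$$
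where $p=p(y)\in(0,1)$ is given by
$$\frac{p}{1-p}=w\sqrt t\,\exp\Big(\frac{by^2}{2\epsilon^2}\Big). \tag{2}$$

Throughout, $d(y)$ denotes either the mean $pby$ or the median of $\Pi_y$. The median is unique because $\Pi_y$ has a strictly increasing distribution function. The estimator is
$$\hat f_\epsilon=\sum_{j<j_\epsilon}\sum_k d(y_{jk})\psi_{jk},\qquad\text{with }\ \tfrac12t^{-2}\le 2^{j_\epsilon}\le 2t^{-2}. \tag{3}$$
It involves $N_\epsilon\le 2S_\psi t^{-2}$ coefficients.

Both rules are odd functions of $y$ and satisfy
$$0\le d(y)\le by\quad\text{for } y\ge0, \tag{4}$$
$$d(y)^2\le 2py^2,\qquad\text{and}\qquad |d(y)|\le |y|/2\ \text{ if } p\le 1/2, \tag{5}$$
$$(d(y)-by)^2\le 2\int(\theta-by)^2\,\Pi_y(d\theta)=2(1-p)b^2y^2+2pb\epsilon^2. \tag{6}$$
For the mean, (4) and (5) are immediate and (6) follows from Jensen's inequality. For the median, (4) holds because both components of $\Pi_y$ have their median in $[0,by]$. Then (5) holds because the median is zero when $p\le1/2$. Finally, (6) holds because the set $\{\theta:|\theta-by|\ge|d(y)-by|\}$ has posterior mass at least $1/2$.

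## 3 Maxisets and associated functional spaces

We fix $s>0$ and put
$$\kappa=\frac{2s}{2s+1}\in(0,1),$$
so that the rate $(\epsilon\sqrt{\log(1/\epsilon)})^{4s/(1+2s)}$ is $t_\epsilon^{2\kappa}$.

**Definition 1.** The maxiset $MS(\hat f_\epsilon,\|\cdot\|_2^2,t_\epsilon^{2\kappa})$ is the union over $M>0$ of the sets
$$MS(M)=\big\{f\in L_2([0,1]):\ \mathbb E\|\hat f_\epsilon-f\|_2^2\le Mt_\epsilon^{2\kappa}\ \text{ for all }\epsilon\in\mathcal E\big\}.$$

**Definition 2.** The Besov space $B^{s/(2s+1)}_{2,\infty}$ and the weak Besov space $W_{2/(2s+1)}$ consist of the functions $f\in L_2([0,1])$ for which, respectively,
$$\|f\|_B^2=\sup_{J\ge-1}2^{\kappa J}\sum_{j\ge J}\sum_k\beta_{jk}^2<\infty,\qquad
\|f\|_W^2=\sup_{\lambda>0}\lambda^{-2\kappa}\sum_{j,k}\beta_{jk}^2\,I\{|\beta_{jk}|\le\lambda\}<\infty.$$

Using single levels instead of tails in $\|f\|_B$ gives an equivalent norm, by summation of a geometric series. We shall need two standard consequences of Definition 2:
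$$\|f\|_2^2\le2\|f\|_B^2,\qquad \sum_{j,k}\min(\beta_{jk}^2,t^2)\le\frac{\|f\|_W^2}{1-\kappa}\,t^{2\kappa}. \tag{7}$$
The first follows by taking $J=-1$. The second follows by summing over the coefficients the identity
$$\min(\beta^2,t^2)=2t^2\int_t^\infty\beta^2I\{|\beta|\le\lambda\}\,\lambda^{-3}\,d\lambda .$$

## 4 Maxisets for Gaussian priors with large variance

**Theorem 1.** *Let $s>0$, and let $\hat f_\epsilon$ be the estimator (3) built from the posterior mean or the posterior median for the prior (1). Assume that, for $\epsilon$ small enough,*
$$\epsilon^{q_1}\le w(\epsilon)\le\epsilon^{q_2},\qquad\text{where}\quad q_2>\max\Big(0,\ \frac{4s}{2s+1}-\frac12\Big). \tag{8}$$
*Then*
$$MS\Big(\hat f_\epsilon,\|\cdot\|_2^2,\big(\epsilon\sqrt{\log(1/\epsilon)}\big)^{4s/(1+2s)}\Big)=B^{s/(2s+1)}_{2,\infty}\cap W_{2/(2s+1)}.$$
*More precisely, every ball $\{\|f\|_B+\|f\|_W\le M'\}$ is contained in some $MS(M)$, and every $MS(M)$ is contained in such a ball.*

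Any $q_2\ge3/2$ satisfies the condition in (8) for all $s>0$. So Theorem 1 contains Theorem 3 of [Autin et al., 2006], whose exponents are $63/2$ for the median and $65/2$ for the mean. Continuity of $w$, which is assumed there, is not needed.

The proof relies on two propositions about a single coefficient. We write $\mathbb E_\beta$ for the expectation when $y\sim\mathcal N(\beta,\epsilon^2)$, and
$$R(\beta)=\mathbb E_\beta(d(y)-\beta)^2.$$
The first proposition is not specific to Bayes rules.

**Proposition 1.** *Let $d$ be any odd measurable function such that $|d(y)|\le|y|$. For all $\epsilon>0$ and $\beta\in\mathbb R$,*
$$R(\beta)\le2R(0)+5\beta^2.$$

**Proof of Proposition 1:** The function $h(y)=y^2-d(y)^2$ is even and nonnegative, and $\mathbb E_0h=\epsilon^2-R(0)\le\epsilon^2$. Averaging the likelihood ratio over $y$ and $-y$, we get
$$\mathbb E_\beta h=e^{-\beta^2/(2\epsilon^2)}\,\mathbb E_0\big[h(y)\cosh(\beta y/\epsilon^2)\big]\ge\Big(1-\frac{\beta^2}{2\epsilon^2}\Big)\mathbb E_0h\ge\epsilon^2-R(0)-\frac{\beta^2}2.$$
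Hence $\mathbb E_\beta d^2=\epsilon^2+\beta^2-\mathbb E_\beta h\le R(0)+\frac32\beta^2$. We conclude with $R(\beta)\le2\mathbb E_\beta d^2+2\beta^2$. $\square$

We now return to the two Bayes rules, under the assumptions of Theorem 1. Fix $\epsilon_1\in\mathcal E$ such that, for $\epsilon\le\epsilon_1$, (8) holds together with
$$\epsilon\le t\qquad\text{and}\qquad w\sqrt{t/\epsilon}\le1.$$
This is possible since $w\sqrt{t/\epsilon}\le\epsilon^{q_2}(\log(1/\epsilon))^{1/4}\to0$. Below, $C$ denotes constants that do not depend on $\epsilon$, $\beta$, $f$ or $M$.

**Proposition 2.** *For $\epsilon\le\epsilon_1$ and all $\beta\in\mathbb R$,*
$$R(0)\le C\epsilon^2t^{2\kappa}, \tag{9}$$
$$R(\beta)\le Ct^2+2t^2\beta^2, \tag{10}$$
$$R(\beta)\ge\tfrac12t^2\beta^2\qquad\text{and}\qquad R(\beta)\ge\tfrac18\beta^2I\{|\beta|\le t\}. \tag{11}$$

**Proof of Proposition 2:** Put $\nu=2\kappa/(q_2+\frac12)$, so that $0<\nu<1$ by (8). Since $w\sqrt t\le t^{q_2+1/2}$, formula (2) gives
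$$p\le p^\nu\le\Big(\frac p{1-p}\Big)^\nu\le t^{2\kappa}e^{\nu y^2/(2\epsilon^2)}.$$
By (5), we obtain (9):
$$R(0)\le2t^{2\kappa}\,\mathbb E_0\big[y^2e^{\nu y^2/(2\epsilon^2)}\big]=2(1-\nu)^{-3/2}\epsilon^2t^{2\kappa}.$$

Next, take logarithms in (2). Since $w\sqrt t\ge\epsilon^{q_1+1/2}$ and $\log x\le x$,
$$by^2\le(2q_1+1)t^2+2\epsilon^2\frac p{1-p}.$$
Thus $(1-p)by^2\le(2q_1+3)t^2$, and (6) shows that $(d(y)-by)^2\le Ct^2$ for every $y$. As $\mathbb E_\beta(by-\beta)^2=b^2\epsilon^2+t^2\beta^2$, inequality (10) follows.

For (11), we may assume $\beta\ge0$ by symmetry. Consider the event $\{y\le\beta\}$, which has probability $1/2$. On this event $d(y)\le b\beta=\beta-t\beta$, by (4) and oddness, which gives the first bound. For $0\le y\le t$, formula (2) gives $p/(1-p)\le w\sqrt{t/\epsilon}\le1$, so $d(y)\le y/2$ by (5). If $\beta\le t$, we therefore have $d(y)\le\beta/2$ on the same event, which gives the second bound. $\square$

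**Proof of Theorem 1:** By orthonormality,
$$\mathbb E\|\hat f_\epsilon-f\|_2^2=\sum_{j<j_\epsilon}\sum_kR(\beta_{jk})+\sum_{j\ge j_\epsilon}\sum_k\beta_{jk}^2. \tag{12}$$

Suppose first that $\|f\|_B$ and $\|f\|_W$ are finite, and let $\epsilon\le\epsilon_1$. Using Proposition 1 and (9) when $|\beta|\le t$, and (10) when $|\beta|>t$, we have
$$R(\beta)\le C\big(\epsilon^2t^{2\kappa}+\min(\beta^2,t^2)+t^2\beta^2\big).$$
We sum this bound using $N_\epsilon\epsilon^2\le2S_\psi$, (7) and $t^2\le t^{2\kappa}$. The last term of (12) is at most $2^{-\kappa j_\epsilon}\|f\|_B^2\le2\|f\|_B^2t^{2\kappa}$. Hence
$$\mathbb E\|\hat f_\epsilon-f\|_2^2\le C\big(1+\|f\|_B^2+\|f\|_W^2\big)\,t^{2\kappa}. \tag{13}$$
For $\epsilon\in\mathcal E$ with $\epsilon>\epsilon_1$, Proposition 1 and $R(0)\le\epsilon^2\le1$ bound (12) by $2N_\epsilon+5\|f\|_2^2$. Since $t$ is bounded away from zero for these $\epsilon$, (13) holds on all of $\mathcal E$. This proves the first inclusion.

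Conversely, let $f\in MS(M)$. For $\epsilon\in\mathcal E$ with $\epsilon\le\epsilon_1$, (11) and (12) give
$$\sum_{j,k}\beta_{jk}^2I\{|\beta_{jk}|\le t\}\le8Mt^{2\kappa},\qquad \sum_{j\ge j_\epsilon}\sum_k\beta_{jk}^2\le Mt^{2\kappa},\qquad t^2\|f\|_2^2\le2Mt^{2\kappa}. \tag{14}$$
Along $\epsilon=n^{-1/2}$, the values $t_\epsilon$ tend to $0$ and the ratio of consecutive values tends to $1$. So there is $u_0>0$, independent of $f$ and $M$, such that for each $u\in(0,u_0]$ we can apply (14) with some $t\in[u,2u]$.

- Taking $u=\lambda\le u_0$ gives $\sum_{j,k}\beta_{jk}^2I\{|\beta_{jk}|\le\lambda\}\le32M\lambda^{2\kappa}$.
- Taking $u=2^{(1-J)/2}\le u_0$ gives $j_\epsilon\le J$ by (3), and then $\sum_{j\ge J}\sum_k\beta_{jk}^2\le8M2^{-\kappa J}$.

For the remaining values of $\lambda$ and $J$, the factors $\lambda^{-2\kappa}$ and $2^{\kappa J}$ in Definition 2 are bounded. The corresponding sums are at most $\|f\|_2^2$, and $\|f\|_2^2\le CM$ by the last inequality of (14) at $\epsilon=\epsilon_1$. Therefore $\|f\|_B^2+\|f\|_W^2\le CM$, which proves the second inclusion. $\square$

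## 5 Appendix: More on the exponent of the prior odds

The bound $\frac{4s}{2s+1}-\frac12$ in (8) is positive when $s>1/6$, and it then cannot be lowered. Here we assume that the basis has at least $2^j$ elements at each level $j\ge0$, as the usual wavelet bases do.

**Proposition 3.** *Let $w(\epsilon)=\epsilon^q$ with $0<q<\frac{4s}{2s+1}-\frac12$. For both rules, the function $f=0$ does not belong to $MS(\hat f_\epsilon,\|\cdot\|_2^2,t_\epsilon^{2\kappa})$.*

**Proof:** Choose $a$ such that $q+\frac12<a<2\kappa$. As $\epsilon\to0$, we have $b\to1$ and, uniformly over $y\ge\sqrt{2a}\,t$,
$$\frac p{1-p}\ge\epsilon^{q+1/2-ab}\to\infty\qquad\text{and}\qquad \frac{by}{\epsilon}\to\infty.$$
So $pby/\epsilon\to\infty$ and $\Pi_y((\epsilon,\infty))\to1$, uniformly over these $y$. For $\epsilon$ small enough, both rules thus satisfy $d(y)\ge\epsilon$ for all such $y$. With $Z\sim\mathcal N(0,1)$, it follows that
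$$R(0)\ge\epsilon^2\,\mathbb P\big(Z\ge\sqrt{2a\log(1/\epsilon)}\big)=\epsilon^{2+a+o(1)}.$$
Since $N_\epsilon\ge2^{j_\epsilon-1}\ge t^{-2}/4$, the risk at $f=0$ is $N_\epsilon R(0)\ge\epsilon^{a+o(1)}$. As $a<2\kappa$, this is not $O(t^{2\kappa})$. $\square$

The bound $\frac{4s}{2s+1}-\frac12$ increases to $3/2$ as $s\to\infty$. Among the priors (1) with $w(\epsilon)=\epsilon^q$ and $q>0$, the conclusion of Theorem 1 therefore holds for every $s>0$ if and only if $q\ge3/2$.
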